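\documentclass[12pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm,algorithmic}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathbb{X}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\Proj}{\mathcal{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\Reg}{\textup{Net-Reg}}
\newcommand{\CCV}{\textup{Net-CCV}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{\textbf{Optimal Constraint Violation in Distributed Online Nonconvex
Optimization with $b$ Bits per Iteration}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies distributed online nonconvex optimization with time-varying
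convex constraints when each agent may broadcast only $b\ge1$ bits per iteration
over a time-varying directed graph. Let $p$ be the dimension, $T$ the number of
iterations, and $\tau=\lceil p/b\rceil$. We show that the optimal network
cumulative constraint violation is $V_T=\min\{T,\sqrt{\tau T},\tau\sqrt p\}$, up
to logarithmic factors. The upper bound is attained together with
$\tO(\sqrt T+V_T)$ network regret, and the lower bound holds for every encoding.
In fixed dimension, one bit per iteration thus gives $\cO(\sqrt T)$ regret and
polylogarithmic violation. The previous violation bounds at this regret were
$\cO(T^{3/4})$, and $\cO(\sqrt T)$ under Slater's condition. We also determine
the effect of a Slater margin $\varsigma$. It does not help until the permitted
regret $\rho$ reaches the order of $V_T/\varsigma$. Beyond that threshold the
optimal violation is
$\min\{V_T,\ \tau/\varsigma+\min\{\sqrt p,T/(\varsigma\rho)\}\}$, again up to
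logarithmic factors.
\end{abstract}

\section{Introduction}
In online optimization with long-term constraints \cite{Mahdavi2012}, decisions
may be infeasible, and an algorithm is judged by its regret and by the
infeasibility it accumulates. Cumulative constraint violation \cite{Yuan2018}
measures the latter without letting feasible decisions offset infeasible ones.
For networks with convex losses and time-varying constraints, the authors of
\cite{Yi2023} obtain $\cO(T^{\max\{\theta,1-\theta\}})$ regret and
$\cO(T^{1-\theta/2})$ violation for any $\theta\in(0,1)$. The authors of
\cite{Yi2024} lower the violation to $\cO(T^{1-\theta})$ under Slater's
condition. The work closest to ours is \cite{Zhang2025}. Its Theorem~1 proves
these three rates for nonconvex losses, compressed messages and time-varying
graphs, with a first-order regret metric adapted from \cite{Lu2022}. Bandit
feedback is treated in \cite{Zhang2025b}.

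More is known for a single learner. With $\cO(\sqrt T)$ regret, the violation can
be made $\cO(\sqrt T\log T)$ in any dimension \cite{Sinha2024}, $\cO(\sqrt T)$ in
fixed dimension \cite{Sarkar2026}, and $\cO(T^{1/3})$ in the plane
\cite{Bala2026}. The authors of \cite{Sinha2025} obtain $\tO(pT^{1-\theta})$
violation with $\tO(\sqrt{pT}+T^\theta)$ regret, and the authors of
\cite{Sarkar2026b} bring nested convex body chasing to the problem.

The cost of limited communication has mainly been studied for regret. Nearly
matching bounds for contractive compressors are given in
\cite{Yang2026a,Yang2026b}, and bit budgets are considered in \cite{Hoeven2021}.
These works have no time-varying constraints. The rates in \cite{Zhang2025} do
cover such constraints, but they are stated for compressors whose error is
bounded on all of $\R^p$. Such a compressor cannot have finitely many outputs, so
these rates do not tell how much violation a given number of bits forces.

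This paper answers that question. The contributions are as follows, where
$\tau=\lceil p/b\rceil$ and
\begin{equation}
V_T=\min\{T,\sqrt{\tau T},\tau\sqrt p\}. \label{V}
\end{equation}
\begin{itemize}
\item Theorem~1 gives, for every $b\ge1$, an algorithm with $\tO(V_T)$ violation
and $\tO(\sqrt T+V_T)$ regret, without Slater's condition. For fixed $p$ these
bounds are $\cO(\log^{5/2}T)$ and $\cO(\sqrt T)$. This improves
\cite[Theorem~1]{Zhang2025} for every value of its trade-off parameter. It also
improves the dependence on $T$ in
\cite{Yi2023,Yi2024,Sinha2024,Sarkar2026,Bala2026,Sinha2025} for smooth losses,
although those works place no limit on communication.

\item Theorem~2 shows that a Slater margin $\varsigma$ reduces the violation to
$\tO(\tau/\varsigma+\min\{\sqrt p,T^{1-\theta}/\varsigma\})$, with regret
$\tO(T^\theta+V_T/\varsigma)$, for any $\theta\in[1/2,1]$.

\item Theorem~3 shows that both violation bounds, and the regret threshold
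$V_T/\varsigma$ between them, are optimal up to logarithmic factors. It holds for
all encodings and all graphs. To our knowledge, it is the first lower bound on
cumulative constraint violation in terms of the bit rate of the network.
\end{itemize}

Section~II formulates the problem. Section~III presents the algorithm and its
guarantees, Section~IV the lower bounds, and Section~V the conclusions. The
proofs are in the Appendix.

\textbf{Notations:} We write $[n]=\{1,\dots,n\}$. The symbol $\|\cdot\|$ is the
Euclidean norm of a vector or the spectral norm of a matrix, $\|\cdot\|_F$ is the
Frobenius norm, and $\|u\|_H^2=\ip{u}{Hu}$. The closed unit ball of $\R^p$ is
$\mathbb{B}^p$, the projection onto $\K$ is $\Proj_\K$, and $[\cdot]_+$ is the
componentwise positive part. Vector inequalities are componentwise. From
Section~III on, $\cO$ hides constants that depend only on the network parameters
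$n$ and $B$, and $\tO$, $\tilde\Theta$ also hide fixed powers of $\log(2pT)$.

\section{Problem Formulation}
We use the setting and the metrics of \cite{Zhang2025}. There are $n\ge2$ agents,
linked at iteration $t$ by a directed graph $\mathcal{G}_t=([n],\mathcal{E}_t)$.
Agent $i$ first communicates, then chooses $x_{i,t}\in\X\subset\R^p$, and then
observes $\nabla f_{i,t}(x_{i,t})$, $g_{i,t}(x_{i,t})$ and
$\nabla g_{i,t}(x_{i,t})$. The loss $f_{i,t}:\X\to\R$ may be nonconvex. The
components of $g_{i,t}:\X\to\R^{m_i}$ are convex, and the rows of
$\nabla g_{i,t}$ are their subgradients. The functions and graphs are arbitrary,
but are fixed before the agents draw any random numbers.

Let $f_t=\frac1n\sum_if_{i,t}$ and $g_t=\mathrm{col}(g_{1,t},\dots,g_{n,t})$. The
set $\mathcal{X}_T=\{x\in\X:g_t(x)\le\mathbf{0},\ \forall t\in[T]\}$ is assumed
nonempty for every $T$. Network regret and network cumulative constraint
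violation are
\begin{align}
\Reg(T)&=\frac1n\sum_{i=1}^n\sup_{x\in\mathcal{X}_T}
\sum_{t=1}^T\ip{\nabla f_t(x_{i,t})}{x_{i,t}-x},\\
\CCV(T)&=\frac1n\sum_{i=1}^n\sum_{t=1}^T\|[g_t(x_{i,t})]_+\|.
\end{align}
For convex losses, $\Reg(T)$ is an upper bound on the usual static regret.

\begin{assumption}
The set $\X$ is closed and convex, and $\|x\|\le R$ on $\X$.
\end{assumption}
\begin{assumption}
For all $i$, $t$ and $x\in\X$, $\|\nabla f_{i,t}(x)\|\le G_1$ and
$\|\nabla g_{i,t}(x)\|\le G_2$.
\end{assumption}
\begin{assumption}
Every $\nabla f_{i,t}$ is $L$-Lipschitz on $\X$.
\end{assumption}
\begin{assumption}
The union of any $B$ consecutive graphs $\mathcal{G}_t$ is strongly connected.
\end{assumption}
\begin{assumption}
At each iteration, each agent broadcasts one string of at most $b$ bits to its
out-neighbors, where $b\ge1$ is an integer.
\end{assumption}
\begin{assumption}[Slater's condition]
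There are $x_s\in\X$ and $\varsigma>0$ with $g_t(x_s)\le-\varsigma\mathbf{1}$ for
all $t$.
\end{assumption}

Assumption~5 takes the place of the compressor assumption in \cite{Zhang2025}.
The rounding quantizer used there sends $p$ integers per iteration, and so can
carry $b=p$ bits. The other assumptions are those of \cite{Zhang2025}, except
that no mixing matrices are required.

From now on we take $R=G_1=G_2=1$. The general case follows by rescaling: regret
is multiplied by $G_1R$, violation is multiplied by $G_2R$, and $L$ and
$\varsigma$ stand for $LR/G_1$ and $\varsigma/(G_2R)$.

\section{Distributed Online Cutting-Plane Algorithm with\\ Finite-Bit Communication}
\subsection{Algorithm Description}
Time is divided into \emph{frames} of $\Delta$ iterations, and frames are grouped
into \emph{epochs}, of which the $k$th has $M_k$ frames. In frame $r$ of epoch
$k$, all agents play the same point $x_{k,r}$, and each agent delivers one short
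packet to all the others. Let $q$ be the least power of two with $q\ge\tau$, and
set
\begin{gather}
\sigma=p^{-1/2},\quad J=1+\log_2q,\quad \nu=\lceil\log_2(4q\sqrt p+1)\rceil,\quad
\Delta=n(n-1)B(J\nu+J+1),\nonumber\\
\Lambda_k=\lceil8\log_2(2pk)\rceil,\quad \varepsilon_k=2^{-\Lambda_k},\quad
\eta_k=2\sqrt p\,\varepsilon_k,\quad M_k=6q\Lambda_k,\quad
N_k=\sum\nolimits_{l\le k}M_l,\nonumber\\
\mu_k=\sqrt{N_k}+170q\Lambda_k^4\big(L+\sqrt{\min\{k,p\}}\big). \label{par}
\end{gather}

\emph{1) Base point.} Let $Z$ be a standard Gaussian vector in $\R^p$. For a
nonempty closed convex set $\K\subseteq\X$, define
\[
\phi_\K(z)=\max_{y\in\K}\{\ip zy-\tfrac12\|y\|^2\},\qquad
\Phi_\K(z)=\E[\phi_\K(z+\sigma Z)].
\]
Since $\nabla\phi_\K=\Proj_\K$, we have $\nabla\Phi_\K(z)\in\K$ and
$0\preceq\nabla^2\Phi_\K(z)\preceq I$. At the start of epoch $k$ the agents share
a set $\K_k$, a gradient sum $S_k$ and a regularization weight $\lambda_k$. They
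compute
\begin{equation}
z_k=-S_k/\lambda_k,\qquad w_k=\nabla\Phi_{\K_k}(z_k),\qquad
H_k=\nabla^2\Phi_{\K_k}(z_k). \label{base}
\end{equation}

\emph{2) Cuts.} When agent $i$ observes $h=\|[g_{i,t}(x)]_+\|>0$ at the played
point $x$, it forms the \emph{cut}
\[
\chi(y)=h+\ip{\nabla g_{i,t}(x)^Te}{y-x},\qquad e=[g_{i,t}(x)]_+/h.
\]
An agent that observes a violation in epoch $k$ reports two cuts during epoch
$k+1$: one with the largest $h$, and its last one. The $p+1$ coefficients are
rounded toward zero to multiples of $\varepsilon_k$. We write $\hat\chi$ for the
rounded affine function minus $\eta_k$.

\emph{3) Gradients.} In epoch $k$, gradients are expressed in an orthonormal
eigenbasis of $H_k$ chosen by a fixed rule. The coordinates are split into $q$
groups, indexed modulo $q$, of at most $b$ coordinates each. After frame $r$,
agent $i$ averages its $\Delta$ loss gradients. It rounds each coordinate,
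randomly and without bias, to an adjacent multiple of $\sigma$, and obtains
$u_{i,r}$ with $\|u_{i,r}\|\le2$. Put
\[
u_r=\frac1n\sum_{i=1}^nu_{i,r},\qquad U_I=\sum_{r\in I}u_r,\qquad
U_k=\sum_{r=1}^{M_k}u_r .
\]
A \emph{block} is a set $I=\{a+1,\dots,a+\ell\}\subseteq[M_k]$ such that
$\ell\in\{1,2,4,\dots,q\}$ and $\ell$ divides $a$. In every frame, agent~1
announces a fresh uniform residue modulo $q$. Let $o$ be the residue announced in
the last frame of $I$. In the $j$th frame after $I$, for $j\in[\ell]$, every
agent $i$ sends group $o+j$ of $\sum_{r\in I}u_{i,r}$. All agents then know
\[
\hat U_I=(q/|I|)\,\Pi_IU_I,
\]
where $\Pi_I$ is the projection onto the transmitted groups. Blocks of length $q$
are transmitted in full, so $U_k$ becomes known during epoch $k+1$.

\emph{4) Decisions.} The block above is \emph{ready} in frame $r$ if
$a+2\ell<r$. Let $\mathcal{I}_r$ be the family of maximal ready blocks. Let
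$\kappa(s,r)$ be $3$ plus the number of blocks that contain both $s$ and $r$. Any
two blocks are nested or disjoint. Hence, for $r\notin I$, $\kappa(s,r)$ has the
same value $\kappa(I,r)$ for all $s\in I$. Set $v_r=0$ if $k\le p$, and otherwise
\[
v_r=-\frac1{\lambda_k}\sum_{I\in\mathcal{I}_r}\kappa(I,r)\hat U_I .
\]
The decision is
\begin{equation}
y_{k,r}=\Proj_\X(w_k+H_kv_r),\qquad
x_{k,r}=(1-\alpha_{k,r})y_{k,r}+\alpha_{k,r}\tilde x_k. \label{play}
\end{equation}
In the \emph{basic mode}, $\alpha_{k,r}=0$.

\emph{5) State update.} At the end of epoch $k+1$ the agents compute
\begin{subequations}\label{update}
\begin{align}
\K_{k+2}&=\{y\in\K_k:\hat\chi(y)\le0\text{ for all reported cuts of epoch }k\},\\
S_{k+2}&=S_k+U_k,\qquad z_k'=z_k-U_k/\lambda_k,\\
\gamma_k&=\min\{1,\ \Phi_{\K_k}(z_k')-\Phi_{\K_{k+2}}(z_k')\},\\
\lambda_{k+2}&=(1+\gamma_k/2)\lambda_k+\mu_{k+2}-\mu_k. \label{lam}
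\end{align}
\end{subequations}
A cut lowers the potential that controls the regret, and \eqref{lam} spends this
gain on stronger regularization. The weight $\lambda_k$ turns out to grow only
polynomially, so $\sum_k\gamma_k$ is logarithmic. This is what limits the
violation.

\emph{6) Slater mode.} This mode takes $\varsigma$ and a parameter
$\theta\in[1/2,1]$ as inputs, and uses $\tilde x_k$ as an estimate of a Slater
point. Call a frame \emph{violated} if some agent observes a violation in it.
Each agent reports this with one alarm bit in the next frame. Let $t_k$ be the
first iteration of epoch $k$, and let $c_{k,r}$ be the number of violated frames
among frames $1,\dots,r-2$ of that epoch. Set
\begin{equation}
\alpha_{k,r}=\min\{1,\ 2^{c_{k,r}}t_k^{\theta-1}\}. \label{alpha}
\end{equation}
Call epoch $k$ \emph{bad} if one of its reported cuts has
$\hat\chi(\tilde x_k)>-\varsigma/2$, and \emph{good} otherwise. After a good
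epoch, $\tilde x_{k+2}=\tilde x_k$. After a bad one, take the first reported cut
that maximizes $\hat\chi(\tilde x_k)$ and set
\begin{equation}
\delta_k=\hat\chi(\tilde x_k)+\varsigma,\qquad
\tilde x_{k+2}=\Proj_\X(\tilde x_k-\delta_k\nabla\hat\chi). \label{relax}
\end{equation}

\begin{algorithm}[!t]
\caption{Distributed Online Cutting-Plane Algorithm with Finite-Bit Communication}
\begin{algorithmic}
\STATE \textbf{Input:} the parameters \eqref{par}; in the Slater mode, also
$\varsigma$ and $\theta$.
\STATE \textbf{Initialize:} for $k=1,2$, set $\K_k=\X$, $S_k=0$,
$\lambda_k=\mu_k$ and $\tilde x_k=\Proj_\X(0)$.
\FOR{epochs $k=1,2,\dots$, at every agent in parallel}
\STATE Compute $w_k$ and $H_k$ by \eqref{base}.
\FOR{frames $r=1,\dots,M_k$}
\STATE Play $x_{k,r}$ from \eqref{play} for $\Delta$ iterations, and record
gradients and cuts.
\STATE Meanwhile, deliver a packet with one gradient group for each block length,
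$b$ bits of the cuts of epoch $k-1$, the alarm bit and, for agent~1, the residue.
\ENDFOR
\STATE If $k\ge2$, apply \eqref{update} with index $k-1$; in the Slater mode, also
compute $\tilde x_{k+1}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Several ingredients of Algorithm~1 are known. Gaussian smoothing of a potential
is analyzed in \cite{Abernethy2014}. The point $w_k$ is a regularized Steiner
point, and charging its movement to the decrease of a mean width is the idea of
\cite{Bubeck2020}. Separate states for odd and even epochs follow
\cite{Weinberger2002}. Spreading a message over many iterations is used in
\cite{Yang2026a,Yang2026b}, unbiased rounding in \cite{Alistarh2017}, and dyadic
partial sums in \cite{Dwork2010}. In stochastic optimization, smoothness is known
to confine compression errors to lower-order terms \cite{Stich2020}. Mixing with
a strictly feasible point is a standard device, and \eqref{relax} is a relaxation
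step as in \cite{Agmon1954}.

\subsection{Performance Analysis}
We first treat the case without Slater's condition. The violation bounds in this
section hold for every outcome of the agents' random choices.

\begin{theorem}
Under Assumptions 1--5, Algorithm~1 in the basic mode satisfies, for every
$T\ge1$,
\begin{align}
\E[\Reg(T)]&=\cO\Big(\log^2(2p)\big(\sqrt T+(V_T+L\tau)\log^4(2pT)\big)\Big),
\label{t1a}\\
\CCV(T)&=\cO\big(V_T\log^2(2p)\log^{5/2}(2pT)\big). \label{t1b}
\end{align}
\end{theorem}

\begin{remark}
For fixed $p$ and $L$, the bounds are $\cO(\sqrt T)$ and $\cO(\log^{5/2}T)$, even
if $b=1$. At the same regret, \cite{Zhang2025} gives $\cO(T^{3/4})$ violation, or
$\cO(\sqrt T)$ under Slater's condition. The order $\sqrt T$ of the regret cannot
be improved, as linear losses with independent random signs show.
\end{remark}

\begin{remark}
Algorithm~1 uses the same local feedback as the algorithm in \cite{Zhang2025}, and
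needs neither the horizon nor shared randomness. It asks more in other respects.
It prescribes its own encoder, and the agents must know their labels, $n$, $B$
and the constants in Assumptions 1--3. They must also evaluate Gaussian averages
of projections onto $\K_k$. We treat these local computations as exact and make
no claim about running time.
\end{remark}

We next add Slater's condition. Margins below $p^{-1/2}$ can be left out, because
Theorem~3 shows that they do not improve on \eqref{t1b} beyond logarithmic
factors.

\begin{theorem}
Under Assumptions 1--6 with $\varsigma\in[p^{-1/2},1]$, Algorithm~1 in the Slater
mode with $\theta\in[1/2,1]$ satisfies, for every $T\ge1$,
\begin{align}
\E[\Reg(T)]&=\cO\big(T^\theta+\sqrt T\log^2(2p)\big)
+\tO\big(V_T/\varsigma+L\tau\big), \label{t2a}\\
\CCV(T)&=\tO\big(\tau/\varsigma+\min\{\sqrt p,\ T^{1-\theta}/\varsigma\}\big).
\label{t2b}
\end{align}
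\end{theorem}

\begin{remark}
In \eqref{t2b}, $\tau$ no longer multiplies $\sqrt p$. Describing a constraint
takes about $\tau$ iterations, whereas telling the other agents to move toward
$\tilde x_k$ takes one bit. The agents keep violating a constraint while they
wait for its description only in bad epochs, and there are $\cO(\varsigma^{-2})$
of those.
\end{remark}

\section{Lower Bounds}
Let $p\ge2$ and $\X=[0,\frac12]\times\frac12\mathbb{B}^{p-1}$. Let every loss be
$f_{i,t}(x)=x^0$, the first coordinate of $x$. For $\varsigma\ge0$, call a
sequence of convex constraints \emph{$\varsigma$-admissible} if it satisfies
Assumption~2 and some $x_s\in\X$ has $g_t(x_s)\le-\varsigma\mathbf{1}$ for all
$t$. In the next theorem the agents may share randomness, know $T$, $\varsigma$
and all graphs, and see their entire local functions after each decision.

\begin{theorem}
There is a universal constant $c>0$ with the following property. Fix any graph
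sequence, $T\ge1$, $\varsigma\in[0,c]$ and $\rho\in(0,T]$. Suppose that an
algorithm obeys Assumption~5 and has $\E[\Reg(T)]\le\rho$ on every
$\varsigma$-admissible sequence. Then, on some $\varsigma$-admissible sequence,
\begin{equation}
\E[\CCV(T)]\ge
\begin{cases}
cV_T,&\text{if }\varsigma\rho\le cV_T,\\[1mm]
c\min\Big\{V_T,\ \dfrac\tau\varsigma+\min\Big\{\sqrt p,\dfrac T{\varsigma\rho}\Big\}\Big\},
&\text{otherwise.}
\end{cases}\label{t3}
\end{equation}
\end{theorem}

\begin{remark}
For these losses the regret never exceeds $T/2$. Taking $\varsigma=0$ and
$\rho=T$ therefore shows that every algorithm has worst-case violation at least
$cV_T$, whatever its regret. With Theorem~1, the optimal violation without
Slater's condition is $\tilde\Theta(V_T)$. For $b\le p$ and $T\ge p^2/b$ this is
$\tilde\Theta(p^{3/2}/b)$.
\end{remark}

\begin{remark}
Fix $L$, and let $\rho$ exceed $\sqrt T+V_T$ by a sufficient polylogarithmic
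factor. Theorem~1 matches the first case of \eqref{t3}. If $\rho$ also exceeds
$V_T/\varsigma$ by such a factor, the second case is matched by the better of
Theorem~1 and Theorem~2, with $T^\theta$ a small constant multiple of $\rho$. For
example, take $b=1$, a long horizon and $\tO(\sqrt T)$ regret. A margin
$\varsigma\in[p^{-1/2},c]$ then lowers the optimal violation from
$\tilde\Theta(p^{3/2})$ to $\tilde\Theta(p/\varsigma)$.
\end{remark}

\section{Conclusions}
This paper determined, up to logarithmic factors, the cumulative constraint
violation forced by a budget of $b$ bits per iteration, without and with Slater's
condition. In fixed dimension, one bit per iteration was shown to suffice for
optimal regret and polylogarithmic violation. We did not optimize the logarithmic
factors or the dependence on $n$ and $B$. It remains open whether the additive
term $V_T$ in the regret, which matters only for $T\le\tau^2p$, can be reduced at
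optimal violation, and whether the same rates can be reached with inexpensive
local updates.

\appendix
\noindent\emph{A. Useful Lemmas}

The lemmas hold under Assumptions 1--5 and apply to both modes.

\begin{lemma}\label{cuts}
A cut $\chi$ formed at iteration $t$ of epoch $k$ has $\|\nabla\chi\|\le1$ and
coefficients in $[-1,1]$, and it is nonpositive on $\mathcal{X}_t$. Moreover,
$\|\nabla\hat\chi\|\le1$ and $\chi-2\eta_k\le\hat\chi\le\chi$ on $\X$. Under
Assumption~6, $\chi(x_s)\le-\varsigma$.
\end{lemma}
\begin{proof}
The vector $e$ is nonnegative, has unit norm, and satisfies
$\ip e{g_{i,t}(x)}=h$. Hence $\|\nabla\chi\|\le1$, and convexity gives
$\chi(y)\le\ip e{g_{i,t}(y)}$. This proves the claims about $\mathcal{X}_t$ and
$x_s$. As $\chi(x)>0$, the function $\chi$ has a zero in $\mathbb{B}^p$, so
$|\chi(0)|\le1$. Rounding toward zero does not increase the norm of the gradient,
and it changes $\chi$ on $\mathbb{B}^p$ by at most
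$(\sqrt p+1)\varepsilon_k\le\eta_k$.
\end{proof}

\begin{lemma}
Algorithm~1 can be implemented within Assumption~5, and all agents play the same
points.
\end{lemma}
\begin{proof}
Suppose that one agent holds a $b$-bit word and the others hold the zero word. At
each iteration, let every agent broadcast its word and replace it by the bitwise
OR with the words received. By Assumption~4, the word reaches a new agent at
least once every $B$ iterations. It thus reaches all agents in $(n-1)B$
iterations. Taking turns, each agent can deliver $J\nu+J+1$ words per frame.

For each of the $J$ block lengths, at most one block is in transmission in any
frame, also across epoch boundaries. A coordinate of a local block sum is a
multiple of $\sigma$ in $[-2q,2q]$, so a group fits in $\nu$ words. The residue
and the alarm bit fit in $J$ words. The two cuts, with one bit to say whether
they exist, take at most
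$2(p+1)(\Lambda_k+2)+1\le6p\Lambda_k\le bM_{k+1}$ bits, that is, one word per
frame of epoch $k+1$. Every quantity in \eqref{base}--\eqref{relax} is a function
of packets delivered before it is used.
\end{proof}

\begin{lemma}\label{gauss}
Let $\Lambda\ge8$, $\varepsilon=2^{-\Lambda}$ and
$\|v\|\le1/(3\sqrt{p\Lambda})$. Let $\psi\ge0$ be measurable with at most linear
growth, and put $\Psi(\cdot)=\E[\psi(\cdot+\sigma Z)]$. If
$\E[\psi(z+\sigma Z)^2]\le A^2$, then
\begin{subequations}
\begin{align}
\Psi(z)&\le3\Psi(z+v)+A\varepsilon, \label{ga}\\
\|\nabla\Psi(z)+\nabla^2\Psi(z)v\|&\le
\sqrt p\,\big(9\sqrt\Lambda\,\Psi(z)+2A\varepsilon\big). \label{gb}
\end{align}
Moreover, for every $z$ and every nonempty closed convex $\K\subseteq\X$,
\begin{equation}
\dist\big(\nabla\Phi_\K(z)+\nabla^2\Phi_\K(z)v,\ \K\big)\le\varepsilon. \label{gc}
\end{equation}
\end{subequations}
\end{lemma}
\begin{proof}
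Put $s=3\sqrt\Lambda\ge8$ and $h=v/\sigma$, so that $\|h\|\le1/s$. Fix a unit
vector $e$, and let $\mathcal{A}=\{|\ip Zh|\le1,\ |\ip Ze|\le s\}$. Then
$\Prob(\mathcal{A}^c)\le4\exp(-s^2/2)\le\varepsilon^4$. Below, $\psi$ and
$\Proj_\K$ are evaluated at $z+\sigma Z$.

We have $\Psi(z+v)=\E[\psi\exp(\ip Zh-\|h\|^2/2)]$, and the exponential exceeds
$1/3$ on $\mathcal{A}$. The Cauchy--Schwarz inequality gives
$\E[\psi1_{\mathcal{A}^c}]\le A\varepsilon^2$. This proves \eqref{ga}.

Differentiating the Gaussian density gives
\[
\ip e{\nabla\Psi(z)+\nabla^2\Psi(z)v}=\sqrt p\,\E[\psi\omega],\qquad
\omega=\ip Ze(1+\ip Zh)-\ip eh .
\]
On $\mathcal{A}$, $|\omega|\le2s+1\le9\sqrt\Lambda$. Also
$(\E[\omega^4])^{1/4}\le3^{1/4}+(105^{1/4}+1)/s\le2$. H\"older's inequality with
exponents $2,4,4$ gives $\E[\psi|\omega|1_{\mathcal{A}^c}]\le2A\varepsilon$. This
proves \eqref{gb}.

The point in \eqref{gc} equals $\E[(1+\ip Zh)\Proj_\K]$. The weight
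$1+\ip Zh1_{\mathcal{A}}$ is nonnegative, and it has mean one by symmetry. Hence
$\E[(1+\ip Zh1_{\mathcal{A}})\Proj_\K]\in\K$. The two points differ by at most
$\E[|\ip Zh|1_{\mathcal{A}^c}]\le\varepsilon$.
\end{proof}

Put $\beta_k=1/(3\sqrt{p\Lambda_k})$. For $k>p$, let $\bar v_r$ be defined as
$v_r$, with $U_I$ in place of $\hat U_I$.

\begin{lemma}\label{blocks}
In epoch $k$, the family $\mathcal{I}_r$ partitions $\{1,\dots,r-2\}$ and has at
most $7\Lambda_k$ members. A block $I$ belongs to $\mathcal{I}_r$ for at most
$M_k|I|/q$ values of $r$. Moreover, $\kappa\le4J\le\Lambda_k$,
$\lambda_k\ge\mu_k$, $\|z_k\|\le k-1$, and
\begin{subequations}
\begin{align}
\|U_k\|/\lambda_k&\le1/\sqrt k&&\text{if }k\le p, \label{small1}\\
\|U_k\|/\lambda_k,\ \|v_r\|,\ \|\bar v_r\|&\le\min\{\beta_k,1/(2L)\}
&&\text{if }k>p. \label{small2}
\end{align}
\end{subequations}
\end{lemma}
\begin{proof}
Sub-blocks of ready blocks are ready, and $\{s\}$ is ready exactly when
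$s\le r-2$. This gives the partition. If
$\{a+1,\dots,a+\ell\}\in\mathcal{I}_r$ and $\ell<q$, then the block of length
$2\ell$ containing it is not ready, so $a+2\ell<r\le a+4\ell$. This leaves at
most two values of $a$ for given $r$ and $\ell$, and at most
$2\ell\le M_k\ell/q$ values of $r$ for a given block. There are $6\Lambda_k$
blocks of length $q$, and each is used at most $M_k$ times. Since $q<2p$, we have
$\kappa\le J+3\le4J\le\Lambda_k$ and
$|\mathcal{I}_r|\le2J+6\Lambda_k\le7\Lambda_k$.

The bound $\lambda_k\ge\mu_k$ follows from \eqref{lam} by induction. Since
$\|U_I\|$ and $\|\hat U_I\|$ are at most $2q$, both $\|v_r\|$ and $\|\bar v_r\|$
are at most $14q\Lambda_k^2/\mu_k$. Also $\|U_k\|\le12q\Lambda_k$ and
$\|S_k\|\le12q\Lambda_k(k-1)$. The remaining claims follow from \eqref{par}.
\end{proof}

Fix $T$, and let $K$ be the epoch that contains iteration $T$. After iteration
$T$, replace all losses by zero and all constraints by the constant
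$-\mathbf{1}$. This changes neither metric at time $T$, and it lets us sum over
complete epochs. By Lemma~\ref{cuts}, $\mathcal{X}_T\subseteq\K_k$ for all $k$.
Define
\[
D_k=\lambda_k\big(\Phi_{\K_k}(z_k')-\Phi_{\K_k}(z_k)\big)+\ip{U_k}{w_k}.
\]

\begin{lemma}\label{pot}
For every $x\in\mathcal{X}_T$,
\begin{equation}
\sum_{k=1}^K\ip{U_k}{w_k-x}+\frac{\lambda_{K+1}+\lambda_{K+2}}2
\le4\mu_{K+2}+\sum_{k=1}^KD_k. \label{tele}
\end{equation}
Moreover, $\sum_{k=1}^K\gamma_k=\cO(\log(2pK))$.
\end{lemma}
\begin{proof}
Let
\[
F(\K,\lambda,S)=\lambda\big(\Phi_\K(-S/\lambda)+1\big)
=\E\Big[\max_{y\in\K}\big\{-\ip Sy+\lambda(1+\sigma\ip Zy-\tfrac12\|y\|^2)\big\}\Big],
\]
where the expectation is over $Z$ only. Then
$F(\K,\lambda,S)\ge-\ip Sx+\lambda/2$ for $x\in\K$. Since $\sigma\E\|Z\|\le1$, we
have $F(\X,\lambda,0)\le2\lambda$, and raising $\lambda$ by $a\ge0$ raises $F$ by
at most $2a$. With $F_k=F(\K_k,\lambda_k,S_k)$, the update \eqref{update} gives
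\begin{align*}
F_{k+2}&\le F(\K_{k+2},\lambda_k,S_{k+2})+\lambda_k\gamma_k+2(\mu_{k+2}-\mu_k)\\
&\le F(\K_k,\lambda_k,S_{k+2})+2(\mu_{k+2}-\mu_k)\\
&=F_k-\ip{U_k}{w_k}+D_k+2(\mu_{k+2}-\mu_k).
\end{align*}
Sum over $k\in[K]$. Use $F_1+F_2\le2(\mu_1+\mu_2)$, the lower bound on $F_{K+1}$
and $F_{K+2}$, and $S_{K+1}+S_{K+2}=\sum_{k\le K}U_k$. This yields \eqref{tele}.

The function $\Phi_{\K_k}$ is $1$-Lipschitz, so $D_k\le2\|U_k\|\le4M_k$. Likewise
$|\ip{U_k}{w_k-x}|\le4M_k$. Hence \eqref{lam} and \eqref{tele} give
\[
\prod_{k=1}^K\Big(1+\frac{\gamma_k}2\Big)
\le\frac{\lambda_{K+1}\lambda_{K+2}}{\mu_1\mu_2}
\le\Big(\frac{4\mu_{K+2}+8N_K}{\mu_1}\Big)^2 .
\]
As $\mu_1\ge q(L+1)$, the right-hand side is at most a fixed polynomial in $pK$.
Take logarithms and use $\log(1+\gamma/2)\ge\gamma/3$ on $[0,1]$.
\end{proof}

Let $d_k'=\max_r\dist(y_{k,r},\K_{k+2})$ and $d_k=d_k'+2\eta_k$. By
Lemma~\ref{cuts}, a reported cut $\chi$ of epoch $k$ is $1$-Lipschitz and is at
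most $2\eta_k$ on $\K_{k+2}$. Therefore
\begin{equation}
\chi(y_{k,r})\le d_k\quad\text{for all }r\in[M_k]. \label{chid}
\end{equation}

\begin{lemma}\label{dist}
We have
\[
\sum_{k=1}^Kd_k=\cO\big(\sqrt{\min\{K,p\}}\log^{3/2}(2pK)\big),\qquad
\sum_{k=1}^Kd_k^2=\cO(\log(2pK)).
\]
\end{lemma}
\begin{proof}
Since $\sum_k\eta_k=\cO(1)$, it suffices to bound the sums for $d_k'$. Let
$\psi=\phi_{\K_k}-\phi_{\K_{k+2}}\ge0$ and $\Psi=\Phi_{\K_k}-\Phi_{\K_{k+2}}$.
The function $\Psi$ is nonnegative and $\|\nabla^2\Psi\|\le1$, so
$\|\nabla\Psi(z_k')\|^2\le2\Psi(z_k')$. If $\Psi(z_k')>1$, then
\eqref{d1}--\eqref{d3} below hold because $d_k'\le2$. We may thus derive them
assuming $\gamma_k=\Psi(z_k')$.

For $k\le p$ we have $y_{k,r}=w_k$ and $\nabla\Phi_{\K_{k+2}}(z_k)\in\K_{k+2}$.
With \eqref{small1}, this gives
\begin{equation}
d_k'\le\|\nabla\Psi(z_k)\|\le2\sqrt{\gamma_k}+1/\sqrt k. \label{d1}
\end{equation}

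For $k>p$, \eqref{small2} lets us apply Lemma~\ref{gauss} with
$\Lambda=\Lambda_k$. By \eqref{gc} for $\K_k\subseteq\X$,
\begin{equation}
\|y_{k,r}-w_k-H_kv_r\|\le\varepsilon_k. \label{proj}
\end{equation}
Together with \eqref{gc} for $\K_{k+2}$, this yields
\[
d_k'\le2\varepsilon_k+\max_r\|\nabla\Psi(z_k)+\nabla^2\Psi(z_k)v_r\| .
\]
We bound the right-hand side in two ways. First, $\|\nabla^2\Psi\|\le1$,
\eqref{small2} and $2\varepsilon_k\le\beta_k$ give
\begin{equation}
d_k'\le2\sqrt{\gamma_k}+3\beta_k. \label{d2}
\end{equation}
Second, $\psi(z)\le2\|z\|+1/2$ and $\|z_k\|\le k-1$, so we can take $A=4k$ at
$z_k$. Then \eqref{gb}, and \eqref{ga} with $v=z_k'-z_k$, give
\begin{equation}
d_k'\le27\sqrt{p\Lambda_k}\,\gamma_k+46k\sqrt{p\Lambda_k}\,\varepsilon_k
\le9\gamma_k/\beta_k+k^{-2}. \label{d3}
\end{equation}

Sum \eqref{d1} over $k\le\min\{K,p\}$ using the Cauchy--Schwarz inequality, and
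sum \eqref{d3} over $p<k\le K$. With Lemma~\ref{pot}, this proves the first
claim.

For the second claim, \eqref{d1} gives $(d_k')^2\le8\gamma_k+2/k$ when $k\le p$.
Let $k>p$. If $d_k'\ge6\beta_k$, then \eqref{d2} gives $(d_k')^2\le16\gamma_k$.
Otherwise \eqref{d3} gives $(d_k')^2\le6\beta_kd_k'\le54\gamma_k+k^{-2}$. Sum and
apply Lemma~\ref{pot} again.
\end{proof}

\begin{lemma}\label{reg}
We have
\[
\E[\Reg(T)]\le\cO\big(\Delta(\mu_{K+2}+J\sqrt{N_K})\big)
+4\Delta\,\E\Big[\sum_{k=1}^K\sum_{r=1}^{M_k}\alpha_{k,r}\Big].
\]
\end{lemma}
\begin{proof}
Let $\bar f_r$ be the average of $f_t$ over frame $r$ of the epoch under
consideration. It is a deterministic function with $L$-Lipschitz gradient. The
vectors $\nabla\bar f_r(x_{k,r})-u_r$, listed over all frames, are martingale
differences of norm at most one. Their inner products with $y_{k,r}$ have mean
zero, and the norm of their sum has mean at most $\sqrt{N_K}$. Using
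$\|x_{k,r}-y_{k,r}\|\le2\alpha_{k,r}$ and \eqref{tele}, we obtain
\begin{equation}
\frac{\E[\Reg(T)]}\Delta\le\sqrt{N_K}+4\mu_{K+2}
+2\sum_{k,r}\E[\alpha_{k,r}]+\sum_{k=1}^K\E[C_k], \label{dec}
\end{equation}
where $C_k=D_k+\sum_r\ip{u_r}{y_{k,r}-w_k}$.

For $k\le p$, \eqref{small1} gives
$C_k=D_k\le\|U_k\|^2/(2\lambda_k)\le M_k/\sqrt k$. These terms sum to at most
$2M_K\sqrt{\min\{K,p\}}\le\mu_K$. Now fix $k>p$ and omit the index $k$. Put
$Q=\sum_I\|U_I\|_H^2$, where the sum is over all blocks of the epoch.

(i) The map $\Proj_\K$ is monotone and $1$-Lipschitz. Hence
$\ip U{\nabla^2\Phi_\K(\cdot)U}$ is the Gaussian average of
$\ip U{\nabla\Proj_\K(\cdot)U}$, which is defined almost everywhere and takes
values in $[0,\|U\|^2]$. By \eqref{ga} and \eqref{small2}, this average is at
most $3\|U\|_H^2+\varepsilon\|U\|^2$ on the segment from $z$ to $z'$. Taylor's
formula and \eqref{proj} then give
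\begin{equation}
C\le\frac{3\|U\|_H^2}{2\lambda}+\sum_r\ip{u_r}{Hv_r}+3M\varepsilon. \label{r1}
\end{equation}

(ii) By the definition of $\kappa$,
$\sum_{s,r}\kappa(s,r)\ip{u_s}{Hu_r}=3\|U\|_H^2+Q$. By Lemma~\ref{blocks},
$\bar v_r=-\lambda^{-1}\sum_{s\le r-2}\kappa(s,r)u_s$. There are at most $3M$
pairs with $|s-r|\le1$, and each contributes at most $16J$ to the double sum.
Therefore
\begin{equation}
\sum_r\ip{u_r}{H\bar v_r}\le-\frac{3\|U\|_H^2+Q}{2\lambda}+\frac{24JM}\lambda.
\label{r2}
\end{equation}

(iii) The residue that determines $\Pi_I$ influences no decision up to the end of
$I$. It is thus independent of $U_I$ and the history before the epoch, taken
jointly. Each group is selected with probability $|I|/q$, and $\Pi_I$ commutes
with $H$. Hence $\hat U_I-U_I$ has mean zero given that history, and
\[
\E\|H\hat U_I\|^2=\frac q{|I|}\E\|HU_I\|^2\le\frac q{|I|}\E\|U_I\|_H^2 .
\]
The Cauchy--Schwarz inequality and Lemma~\ref{blocks} now give
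\begin{equation}
\sum_r\E\|Hv_r\|^2\le\frac{7\Lambda^3M}{\lambda^2}\E[Q]
=\frac{42q\Lambda^4}{\lambda^2}\E[Q], \label{var}
\end{equation}
and the same bound holds for $\bar v_r$.

Let $\zeta_r=H(v_r-\bar v_r)$. It has mean zero given the history before the
epoch, so $\E\ip{\nabla\bar f_r(w)}{\zeta_r}=0$. It is also determined before the
rounding of frame $r$. Moreover, $\|x_r-w\|\le\|Hv_r\|+2\alpha_r$, and
$L\|\zeta_r\|\le1$ by \eqref{small2}. Consequently,
\begin{align*}
\E\ip{u_r}{\zeta_r}&=\E\ip{\nabla\bar f_r(x_r)-\nabla\bar f_r(w)}{\zeta_r}\\
&\le L\,\E\big[\tfrac32\|Hv_r\|^2+\tfrac12\|H\bar v_r\|^2\big]+2\E[\alpha_r].
\end{align*}
By \eqref{var} and $\lambda\ge170q\Lambda^4L$,
\begin{equation}
\sum_r\E\ip{u_r}{\zeta_r}\le\E\Big[\frac Q{2\lambda}\Big]+2\sum_r\E[\alpha_r].
\label{r3}
\end{equation}
Throughout (iii), expectations are conditional on the history before the epoch,
which determines $\lambda$, $w$ and $H$. Averaging over that history preserves
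\eqref{r3}.

Adding \eqref{r1}, \eqref{r2} and \eqref{r3} gives
\[
\E[C_k]\le24JM_k/\sqrt{N_k}+3M_k\varepsilon_k+2\sum_r\E[\alpha_{k,r}].
\]
Finally, $\sum_{k\le K}M_k/\sqrt{N_k}\le2\sqrt{N_K}$ and
$M_k\varepsilon_k\le k^{-4}$. Substituting in \eqref{dec} completes the proof.
\end{proof}

\noindent\emph{B. Proof of Theorem~1}

By Lemma~\ref{cuts}, every local violation is at most $2$. If $T<\tau$, then
$V_T=T$, and the bounds $\Reg(T)\le2T$ and $\CCV(T)\le2\sqrt nT$ suffice. Let
$T\ge\tau$. Then $K\le2T/\tau$ and $q<2\tau$, so
\begin{equation}
q\sqrt{\min\{K+2,p\}}\le4V_T,\quad \Lambda_{K+2}=\cO(\log(2pT)),\quad
J^2+\Delta=\cO(\log^2(2p)). \label{conv}
\end{equation}

(i) Since $\Delta N_{K+2}\le T+3\Delta M_{K+2}$,
\[
\Delta J\sqrt{N_{K+2}}\le J\sqrt{\Delta T}+\Delta J\sqrt{3M_{K+2}}
\le J\sqrt{\Delta T}+\Delta q\Lambda_{K+2}^4 .
\]
By \eqref{par} and \eqref{conv}, the first term in Lemma~\ref{reg} is therefore
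bounded by the right-hand side of \eqref{t1a}. The second term vanishes in the
basic mode. This proves \eqref{t1a}.

(ii) In the basic mode $x_{k,r}=y_{k,r}$. Each agent reports the cut of its
largest violation. By \eqref{chid}, all local violations in epoch $k$ are thus at
most $d_k$. Since the agents play a common point,
\[
\CCV(T)\le\sqrt n\,\Delta M_K\sum_{k=1}^Kd_k .
\]
Lemma~\ref{dist} and \eqref{conv} give \eqref{t1b}. \hfill$\square$

\medskip
\noindent\emph{C. Proof of Theorem~2}

For $T<\tau$ the trivial bounds above again suffice. Let $T\ge\tau$, so that
\eqref{conv} holds and $\Delta M_K=\tO(\tau)$. Since $\varsigma\ge p^{-1/2}$, we
have $2\eta_k\le\varsigma/4$. If a reported cut $\chi$ was formed in frame $r$ of
epoch $k$, then by \eqref{play} and \eqref{chid} its violation $h$ satisfies
\begin{equation}
0<h=\chi(x_{k,r})\le(1-\alpha_{k,r})d_k
+\alpha_{k,r}\big(\hat\chi(\tilde x_k)+\varsigma/4\big). \label{mix}
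\end{equation}

(i) \emph{Bad epochs.} By Lemma~\ref{cuts}, the cut in \eqref{relax} has
$\hat\chi(x_s)\le-\varsigma$, so
$\ip{\nabla\hat\chi}{\tilde x_k-x_s}\ge\delta_k$. It follows that
\[
\|\tilde x_{k+2}-x_s\|^2\le\|\tilde x_k-x_s\|^2-\delta_k^2 .
\]
Summing over odd and even epochs gives $\sum_{k\text{ bad}}\delta_k^2\le8$. As
$\delta_k>\varsigma/2$, there are at most $32/\varsigma^2$ bad epochs. By
\eqref{mix}, all local violations in a bad epoch are at most $d_k+\delta_k$. The
Cauchy--Schwarz inequality and Lemma~\ref{dist} give
$\sum_{k\text{ bad}}(d_k+\delta_k)=\tO(1/\varsigma)$. Bad epochs therefore
contribute $\tO(\tau/\varsigma)$ to $\CCV(T)$.

(ii) \emph{Good epochs.} Here \eqref{mix} becomes
\begin{equation}
0<h\le(1-\alpha_{k,r})d_k-\alpha_{k,r}\varsigma/4. \label{good}
\end{equation}
Suppose that the epoch has a violated frame, and let $r^*$ be the last one. Some
agent's last cut was formed in frame $r^*$, so \eqref{good} gives
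$\alpha_{k,r^*}<1$ and $\alpha_{k,r^*}\le4d_k/\varsigma$. The epoch has at most
$c_{k,r^*}+2$ violated frames, and by \eqref{alpha} this is at most $2+\log_2T$.
For the same reason $\alpha_{k,r}\le4\alpha_{k,r^*}$ for all $r$. Thus, in every
good epoch,
\begin{equation}
\alpha_{k,r}\le t_k^{\theta-1}+16d_k/\varsigma. \label{abound}
\end{equation}
Now apply \eqref{good} to the cuts of largest violation, and use
$\alpha_{k,r}\ge T^{\theta-1}$. Every positive local violation in the epoch is at
most
\[
d_k-T^{\theta-1}\varsigma/4\le\min\{d_k,\ T^{1-\theta}d_k^2/\varsigma\}.
\]
By Lemma~\ref{dist}, good epochs contribute at most
\[
\sqrt n\,\Delta(2+\log_2T)
\min\Big\{\sum_kd_k,\ \frac{T^{1-\theta}}\varsigma\sum_kd_k^2\Big\}
=\tO\big(\min\{\sqrt p,T^{1-\theta}/\varsigma\}\big).
\]
Together with (i), this proves \eqref{t2b}.

(iii) \emph{Regret.} An iteration $t$ of epoch $k\le K$ satisfies
$t-\Delta M_K<t_k\le T$. Hence
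$\sum_k\Delta M_kt_k^{\theta-1}\le\Delta M_K+2T^\theta$. Using \eqref{abound} in
good epochs and $\alpha_{k,r}\le1$ in bad ones,
\[
\Delta\sum_{k,r}\alpha_{k,r}\le2T^\theta+\Delta M_K
\Big(1+\frac{16}\varsigma\sum_kd_k+32\min\{K,\varsigma^{-2}\}\Big).
\]
Since $\varsigma^{-2}\le p$, we have
$\min\{K,\varsigma^{-2}\}\le\sqrt{\min\{K,p\}}/\varsigma$. By Lemma~\ref{dist}
and \eqref{conv}, the right-hand side is $2T^\theta+\tO(V_T/\varsigma)$.
Lemma~\ref{reg} and part (i) of the proof of Theorem~1 now give \eqref{t2a}.
\hfill$\square$

\medskip
\noindent\emph{D. Proof of Theorem~3}

Symbols introduced in this proof are local to it, and $c_1,c_2,\dots$ are
universal constants in $(0,1)$. We take $c$ small enough for the steps below, and
read $1/0$ as $\infty$. Let $W$ be the supremum of $\E[\CCV(T)]$ over
$\varsigma$-admissible sequences.

We construct random sequences of scalar constraints. Every constraint not
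specified is the constant $-\varsigma$. The others belong to agent~1 and have the
form $h_t(x)-2\varsigma x^0$. The functions $h_t\ge0$ are convex and
$\frac12$-Lipschitz, do not depend on $x^0$, and have a common zero
$y^*\in\frac12\mathbb{B}^{p-1}$. Such a sequence is $\varsigma$-admissible with
$x_s=(\frac12,y^*)$. The point $(0,y^*)$ is feasible, so
\begin{equation}
\E\Big[\frac1n\sum_{i=1}^n\sum_{t=1}^Tx_{i,t}^0\Big]=\E[\Reg(T)]\le\rho.
\label{budget}
\end{equation}

(i) \emph{A bound that holds for every bit rate.} Let
$k=\min\{T,\,p-1,\,\lfloor(T/(32\varsigma\rho))^2\rfloor\}\ge1$ and
$\epsilon=1/(2\sqrt k)$. Let $u\in\R^k$ be the $k$ coordinates of $x$ that follow
$x^0$, and let $\xi_1,\dots,\xi_k$ be independent uniform signs. Mark each
iteration independently with probability $k/T$. At the $s$th marked iteration,
for $s\le k$, use $h_t(x)=\frac12|u_s-\epsilon\xi_s|$.

The number of marks has mean $k$ and variance at most $k$. So the expected number
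of marks used is at least $k-\sqrt k/2\ge k/2$. A decision is made before the
current mark and the new sign are revealed, and
$\E|a-\epsilon\xi_s|\ge\epsilon$ for every real $a$. With \eqref{budget}, this
gives
\begin{equation}
W\ge\frac{k\epsilon}4-\frac{2\varsigma k\rho}T\ge\frac{\sqrt k}{16}
\ge c_1\min\Big\{\sqrt T,\sqrt p,\frac T{\varsigma\rho}\Big\}. \label{L1}
\end{equation}

(ii) \emph{A hidden linear map.} In (ii)--(iv) assume $\tau\ge200$, so that
$p\ge200$. Put
\[
d=\Big\lfloor\frac{p-1}2\Big\rfloor\ge\frac p3,\qquad
\ell=\min\Big\{T,\Big\lfloor\frac p{100b}\Big\rfloor\Big\},\qquad
\bar k=\min\Big\{d,\Big\lfloor\frac T\ell\Big\rfloor\Big\}.
\]
Either $\ell=T$ or $\ell\ge\tau/400$, and in both cases
$\ell\sqrt{\bar k}\ge c_2V_T$. Fix $k\in[\bar k]$, and let
$\epsilon=1/(12\sqrt k)$ and $\delta=\epsilon\exp(-2)$. Let $u\in\R^k$ and
$z\in\R^d$ be disjoint groups of coordinates of $x$ other than $x^0$.

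Draw independent uniform signs $\xi_1,\dots,\xi_k$ and, independently, a matrix
$A\in\R^{d\times k}$ with independent $\mathcal{N}(0,1/d)$ entries. For
$0\le s\le k$, define
\[
e_s(x)=\max\Big\{\|z-Au\|,\ \Big(\sum_{l\le s}(u_l-\epsilon\xi_l)^2\Big)^{1/2}\Big\}.
\]
Split the first $k\ell$ iterations into $k$ stages of length $\ell$. In stage
$s$, use $h_t=e_s/12$ if $\|A\|\le5$, and $h_t=0$ otherwise. When $\|A\|\le5$,
each $e_s$ is $\sqrt{26}$-Lipschitz and vanishes at
$(u,z)=(\epsilon\xi,\epsilon A\xi)$, a point of norm at most $\sqrt{26}/12<1/2$.
So the sequence has the required form. The Gaussian norm bound
$\Prob(\sqrt d\|A\|>\sqrt d+\sqrt k+a)\le\exp(-a^2/2)$, valid for $a\ge0$
\cite[Theorem~II.13]{Davidson2001}, gives $\Prob(\|A\|>5)\le\exp(-9d/2)$.

Fix an agent $i\ne1$ and all the randomness of the algorithm. Let $x^{(s)}$ be the
first decision of agent $i$ in stage $s$ that minimizes $e_s$ among its decisions
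in that stage, and let $x^{(0)}=0$. Say that stage $s$ \emph{fails} if
$e_s(x^{(s)})>\delta/2$. Let
\[
\mathcal{S}=\{s\in[k]:\xi_s\ne\mathrm{sgn}(u_s^{(s-1)})\},\qquad\mathrm{sgn}(0)=1.
\]
The point $x^{(s-1)}$ is a function of $A,\xi_1,\dots,\xi_{s-1}$. Hence
$|\mathcal{S}|$ is binomial with parameters $k$ and $1/2$, and
$\Prob(|\mathcal{S}|\ge k/2)\ge1/2$. Let $\mathcal{B}$ be the event that
$|\mathcal{S}|\ge k/2$ and at most $k/8$ stages fail. We show next that
$\mathcal{B}$ is unlikely, because on $\mathcal{B}$ the decisions reveal more
about $A$ than agent~1 can have sent.

(iii) \emph{The decisions span a large volume.} On $\mathcal{B}$ there is a set
$\mathcal{T}\subseteq\mathcal{S}$ of size $j\ge k/4$ such that $e_s(x^{(s)})$ and
$e_{s-1}(x^{(s-1)})$ are at most $\delta/2$ for all $s\in\mathcal{T}$. Let
$D\in\R^{k\times j}$ and $Y\in\R^{d\times j}$ have the columns
$(u^{(s)}-u^{(s-1)})/\delta$ and $(z^{(s)}-z^{(s-1)})/\delta$,
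$s\in\mathcal{T}$. Put $\Gamma(D)=\frac12\log\det(I+D^TD)$. We claim that
\begin{equation}
\|Y-AD\|_F^2\le j,\qquad\Gamma(D)\ge3j/2. \label{vol}
\end{equation}
The first inequality holds because each column of $Y-AD$ has norm at most one.

For the second, form $\hat D$ from $D$ as follows. In the column indexed by $s$,
set the entries in rows $l<s$ to zero, and set the entry in row $s$ to
$(\epsilon\xi_s-u_s^{(s-1)})/\delta$. Each column moves by at most one in norm.
The rows of $\hat D$ indexed by $\mathcal{T}$ form a triangular matrix. Since
$\mathcal{T}\subseteq\mathcal{S}$, its diagonal entries have absolute value at
least $\epsilon/\delta=\exp(2)$. Thus
$\Gamma(\hat D)\ge\frac12\log\det(\hat D^T\hat D)\ge2j$. The gradient of $\Gamma$
at any matrix $M$ is $M(I+M^TM)^{-1}$, whose spectral norm, and hence each of
whose column norms, is at most $1/2$. Therefore $\Gamma(D)\ge\Gamma(\hat D)-j/2$,
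which proves \eqref{vol}.

(iv) \emph{Counting transcripts.} If $N$ is a centered Gaussian vector with
covariance $\Sigma$, then $\E[\exp(-\|y-N\|^2/2)]\le\det(I+\Sigma)^{-1/2}$ for
every $y$. For a fixed matrix $D$, the rows of $\sqrt d\,AD$ are independent
centered Gaussian vectors with covariance $D^TD$. So for a fixed pair $(D,Y)$
with $j\ge k/4$ columns and $\Gamma(D)\ge3j/2$, Markov's inequality gives
\[
\Prob(\|Y-AD\|_F^2\le j)\le\exp\big(dj/2-d\,\Gamma(D)\big)\le\exp(-pk/12).
\]

The graphs, the randomness of the algorithm, and the functions of agents
$2,\dots,n$ are fixed. The decisions of agent $i$ are therefore determined by the
strings that agent~1 broadcasts. The pair $(D,Y)$ is determined by these strings,
one iteration in each stage, and the set $\mathcal{T}$. Hence it lies in a list
that does not depend on $(A,\xi)$ and has size at most
\[
2^{(b+1)k\ell}\,\ell^k\,2^k\le2^{3bk\ell}\le\exp(pk/48).
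\]
A union bound gives $\Prob(\mathcal{B})\le\exp(-pk/16)\le\exp(-12)$.

With probability at least $2/5$, we thus have $\|A\|\le5$ and more than $k/8$
failing stages. In that case $\sum_{t\le k\ell}h_t(x_{i,t})\ge k\ell\delta/192$.
This holds for each of the $n-1\ge n/2$ agents $i\ne1$. Averaging over the
randomness of the algorithm, and using \eqref{budget} and $0\le x^0\le1$, we
obtain
\begin{equation}
W\ge c_3\ell\sqrt k-2\varsigma\min\{\rho,k\ell\}
\quad\text{for all }k\in[\bar k]. \label{L0}
\end{equation}

(v) \emph{Conclusion.} We claim that, for every $\tau$,
\begin{equation}
W\ge c_4V_T\ \text{ if }\varsigma\rho\le c_4V_T,\qquad\text{and always}\quad
W\ge c_4\min\{V_T,\tau/\varsigma\}. \label{L2}
\end{equation}
For $\tau\ge200$, the first claim follows from \eqref{L0} with $k=\bar k$. The
second follows with $k=\min\{\bar k,\lfloor(c_3/(4\varsigma))^2\rfloor\}\ge1$,
for which $2\varsigma k\ell\le c_3\ell\sqrt k/2$. For $\tau<200$ we have
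$V_T\le200\min\{\sqrt T,\sqrt p\}$, and both claims follow from \eqref{L1}.
Indeed, $T/(\varsigma\rho)\ge\sqrt T/200$ when $\varsigma\rho\le V_T$, and
$T/(\varsigma\rho)\ge\tau/(200\varsigma)$ always.

If $\varsigma\rho\le c_4V_T$, then \eqref{L2} gives $W\ge c_4V_T$, which suffices
for either case of \eqref{t3}. Otherwise
$\min\{\sqrt p,T/(\varsigma\rho)\}\le\sqrt T/c_4$. This is clear if $p\le T$, and
it follows from $V_T\ge\sqrt T$ if $p>T$. Then \eqref{L1} gives
$W\ge c_1c_4\min\{\sqrt p,T/(\varsigma\rho)\}$. Averaging this with the second
bound in \eqref{L2}, and taking $c<c_1c_4/2$, proves \eqref{t3}.
\hfill$\square$

\noindent\emph{Note on Appendix D.} Hiding a random subspace to force a number of
bits quadratic in the dimension is an idea used for streaming algorithms in
\cite{Dagan2019}. A quadratic bound for offline optimization with one-bit oracles
is proved in \cite{Basu2025}. The proof of Theorem~3 relies on neither result.

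\end{document}
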